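# SELECTING A MINIMUM SET OF PUNCH TOOLS IN ONE PASS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

A punch can produce a round hole when the tolerance interval of the punch lies inside that of the hole. Daskin, Jones and Lowe showed how to find, in linear time after sorting, the fewest punches that produce every producible hole. This paper gives a shorter proof of their main theorem. First, we merge holes and tools into one list and show, without lemmas, that a single pass through it is optimal. Second, we show that their procedure is this pass, run on inputs in which all holes are producible and tools are ordered alike by both interval limits. The pass itself needs neither restriction, and it needs no removal of dominated holes.

*Subject classifications:* Facilities/design: tooling. Analysis of algorithms: covering problems.

---

A laser punch press draws its tools from a rack of limited size, and the tools are expensive. Because hole diameters have tolerances, one tool can often serve several specifications. A manufacturer therefore wants the smallest set of tools that will do the work.

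Daskin, Jones and Lowe (1990), hereafter DJL, solve this problem with three procedures. COVERABLE discards the holes that no tool can punch. UNDOMINATED discards holes whose intervals contain those of other holes. TOOL SELECTION then chooses tools greedily. Their main result (their Theorem 2) is that this choice is optimal. Its proof has two lemmas, which use the absence of dominated holes, and a two-case argument on tool indices. It assumes that tools are ordered alike by their left and right limits.

Two other routes lead to an optimal selection, and each begins with a structural result. One shows that the covering matrix is in standard greedy form (DJL, Theorem 1) and applies the algorithm of Hoffman, Kolen and Sakarovitch (1985), whose time bound is the size of the matrix. The other shows that the tools covering a hole are consecutive (DJL, Lemma 3), which requires the assumption on tools, and then stabs intervals of indices. Brank and Hočevar (2026) use a reduction of this second kind for a related covering problem. Francis, Hell and Jacob (2021) give a linear-time recursion for the variant in which intervals need only intersect.

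Our proof needs no such structural result. Once holes and tools share one list, the position of an interval accounts for its right limit. The proof then follows a single increasing number.

Two ingredients are not ours. The rule of serving the first uncovered hole with the tool that reaches farthest is that of DJL, and Agarwal et al. (2020, Section 4.2.2) use it in the equivalent setting of covering points by quadrants. Bounding the optimum by disjoint ranges is the classical argument for stabbing intervals, usually attributed to Gallai (see Hajnal and Surányi 1958), and DJL also count holes that share no tool. When all tools are single points, our proof reduces to the classical one and does not improve on it. Our contribution is to make that short argument prove the whole containment theorem directly.

Section 1 states the problem and defines the list. Section 2 gives the algorithm and its proof. Section 3 recovers the theorem of DJL, and Section 4 works an example. No cited result is used in the proofs.

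## 1. PROBLEM STATEMENT AND ORDERING

There are $m$ holes and $n$ tools. Hole $i$ is a closed interval $[L_i,R_i]$, and tool $j$ is a closed interval $[TL_j,TR_j]$. Tool $j$ *covers* hole $i$ if $L_i\le TL_j$ and $TR_j\le R_i$. A hole is *coverable* if some tool covers it. A *cover* is a set of tools that covers every coverable hole. We seek a cover of minimum cardinality.

Holes and tools are indexed so that
$$R_1\le\dots\le R_m,\qquad TR_1\le\dots\le TR_n .$$
Intervals of either kind may be nested or repeated.

Merge the two sequences into one list by right limits, placing tools before holes in case of a tie. Tool $j$ then precedes hole $i$ exactly when $TR_j\le R_i$, so the definition of covering reads
$$\text{tool } j \text{ covers hole } i \iff j \text{ precedes } i \text{ and } L_i\le TL_j. \tag{1}$$

## 2. A ONE-PASS ALGORITHM

The procedure reads the list and remembers two left limits: the best available and the best selected. When the first is good enough for a hole and the second is not, it makes a selection.

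**SWEEP**

```
{ a    = largest left limit among the tools read
  s    = largest left limit among the tools selected
  BEST = a tool already read whose left limit is a }

a ⇐ −∞;  s ⇐ −∞
FOR each item of the list, in order, DO
   IF it is tool j AND TL[j] ≥ a    THEN { BEST ⇐ j;     a ⇐ TL[j] }
   IF it is hole i AND s < L[i] ≤ a THEN { select BEST;  s ⇐ a }
```

**Theorem 1.** *For any finite families of hole and tool intervals, SWEEP selects a cover of minimum cardinality.*

**Proof.** When hole $i$ is read, (1) shows that every tool $j$ covering it satisfies
$$L_i\le TL_j\le a. \tag{2}$$
A coverable hole therefore has $L_i\le s$ once it has been processed. By (1), the selected tool with left limit $s$ covers it. Thus the selected tools form a cover.

A hole that causes a selection has $s<L_i\le a$, so BEST covers it. By (2), every cover then contains a tool with left limit in $(s,a]$, the range that $s$ now jumps across. Since $s$ only increases, these ranges are disjoint. Hence every cover contains a separate tool for each selection. ∎

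Merging the two sorted sequences takes $O(m+n)$ time, and SWEEP spends constant time on each item. The total is $O(m+n)$, the bound that DJL obtain for their three procedures under the same convention that the input is sorted.

**Observation 1.** SWEEP also identifies the holes that cannot be covered. By (1), they are exactly those with $L_i>a$ when read.

## 3. THE ORIGINAL PROCEDURE AS A SPECIAL CASE

With shorter variable names, the main procedure of DJL is the following.

**TOOL SELECTION**

```
i ⇐ 1;  j ⇐ 1
WHILE i ≤ m DO
   WHILE j < n AND TR[j+1] ≤ R[i] DO j ⇐ j+1     {tool loop}
   WHILE i < m AND L[i+1] ≤ TL[j] DO i ⇐ i+1     {hole loop}
   select tool j;  i ⇐ i+1
```

DJL prove it optimal when $TL_1\le\dots\le TL_n$ and the input holes, which they label UNDOM, are coverable and undominated. The next theorem contains that statement and omits the last hypothesis.

**Theorem 2.** *If $TL_1\le\dots\le TL_n$ and every hole is coverable, then TOOL SELECTION selects the same tools as SWEEP, and hence a cover of minimum cardinality.*

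**Proof.** Since the $TL_j$ are nondecreasing, BEST is always the last tool read. At hole $i$ this is the largest $j$ with $TR_j\le R_i$, which exists by coverability and is what the tool loop computes. By (2), the test $L_i\le a$ always succeeds. So SWEEP selects this tool at the first hole, passes over the following holes while their left limits are at most $s=TL_j$, as the hole loop does, and starts again at the next hole. ∎

**Observation 2.** DJL use undominated holes to show that a selected tool covers a block of consecutive holes, by comparing each with the two ends of the block. In Theorem 1, each hole is checked as it is read, and no two holes are compared. This is why their two lemmas and the procedure UNDOMINATED are not needed. The test $L_i\le a$ replaces COVERABLE, and the running maximum $a$ replaces the assumption on tools.

## 4. AN ILLUSTRATION

Table I traces SWEEP on an instance that violates all three hypotheses of DJL. The interval of tool 3 contains those of tools 1 and 2, hole 2 is dominated by hole 1, and hole 3 is not coverable.

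**Table I.** A Run of SWEEP (Values After Each Item)

| Item | Interval | $a$ | $s$ | Outcome |
|---|---|---|---|---|
| Tool 1 | [2, 3] | 2 | −∞ | |
| Hole 1 | [1, 4] | 2 | 2 | Select tool 1 |
| Tool 2 | [4, 5] | 4 | 2 | |
| Tool 3 | [1, 6] | 4 | 2 | |
| Hole 2 | [0, 7] | 4 | 2 | Already covered |
| Hole 3 | [6, 8] | 4 | 2 | Not coverable |
| Tool 4 | [8, 9] | 8 | 2 | |
| Hole 4 | [3, 10] | 8 | 8 | Select tool 4 |
| Hole 5 | [7, 11] | 8 | 8 | Already covered |

Hole 1 requires a tool with left limit in $(-\infty,2]$, and hole 4 requires one with left limit in $(2,8]$. Two tools are therefore necessary.

## 5. CONCLUSION

We have proved the main theorem of DJL from one observation: in the merged list, covering is a comparison of left limits. The greedy solution makes one jump per tool, and every cover must have a tool inside each jump. The same proof handles uncoverable holes, dominated holes and nested tools, in linear time after sorting. We have not treated the versions with tool costs or a binding rack capacity, for which DJL use other methods.
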